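# Instance-optimal Frame-skipping for Prediction in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A frame-skipping agent senses state only now and then, and learns from the discounted rewards that accumulate in between. We ask how such an agent should spend its sensing steps when it evaluates a policy with linear features. For every ergodic chain and every set of features, we show that one explicit matrix determines the number of sensing steps needed to reach a small error, up to a factor of $O(\log^3 H)$, where $H$ is the task horizon. The lower bound holds for all state-independent schedules of skips and all estimators, even if the transition probabilities are known. It is matched by a model-free algorithm with nothing to tune, which cycles through the skips $1, 1, 2, 4, 8, \dots$ and uses past differences of features as instruments. In the tabular case the answer is, up to logarithms, a discounted version of Kemeny's constant. On some tasks every fixed frame-skip loses a factor of nearly $\sqrt{H}$, whatever the estimator. When the features are inexact, the limiting error of our algorithm is within a factor of $O(\log^2 H)$ of the best available, in a squared norm that controls temporal difference errors at every skip. This factor is optimal, whereas that of TD($\lambda$) is $\Omega(\sqrt H)$ for every frame-skip and every $\lambda$.

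## 1 Introduction

Estimating the value function of a fixed policy, or *prediction*, is a basic step in reinforcement learning (RL). Most analyses assume that the learner sees every state along its trajectory. Yet sensing a state and computing its features can cost far more than letting the system run for another step. Agents therefore often sense only once every $d$ steps. This practice, called frame-skipping, is standard on Atari games [2], where the choice of $d$ strongly affects what is learned [3].

Kalyanakrishnan *et al.* [1] formalise prediction with frame-skipping. They show that TD$_d(\lambda)$, which is linear TD($\lambda$) applied to every $d$-th frame, remains consistent, and that its asymptotic error bound improves with $d$. They expect a finite $d$ to be best when data is finite. In their experiment, tuning $\lambda$ and the learning rate removes the need to tune $d$. Their work leaves open what can be achieved with the resource that frame-skipping is meant to save. On a given task, how many frames must be sensed, and which ones?

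In this paper, we answer this question up to logarithmic factors. The answer does not take the form of a best value of $d$. Short skips reveal the fast-varying components of the value function, long skips reveal the slow ones, and a single task can need both. We show that one schedule, which doubles the skip until it reaches the horizon and then starts again, is nearly optimal on every task. No reversibility or smoothness is assumed.

We review related work in Section 2 and define the problem in Section 3. In Section 4, we bound the information that any schedule can collect, present an algorithm that extracts it, and obtain our main result (Theorem 5). In Section 5, we evaluate the bound for tabular prediction and measure the cost of fixing $d$. In Section 6, we show that the same algorithm has an optimal approximation factor when the features are inexact. Section 7 summarises the results and their limits.

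## 2 Literature Survey

Work on frame-skipping has mostly concerned control. Hansen *et al.* [4] trade reward against a cost of sensing, Sharma *et al.* [5] learn state-dependent skips, and Metelli *et al.* [6] bound the loss from repeating actions, as do Kalyanakrishnan *et al.* [1]. For prediction, the closest study is by Zhang *et al.* [7]. They fix a budget of observations and optimise a single sampling interval for Monte Carlo evaluation of linear-quadratic systems.

Instance-optimal policy evaluation has been developed for one-step transitions by Khamaru *et al.* [8], Li *et al.* [9], and Mou *et al.* [10]. Duan and Wainwright [11] analyse weighted multi-step methods on a fully observed trajectory and prove minimax bounds. In all these results the observations are given. To the best of our knowledge, ours is the first instance-wise characterisation in which the sensing times are also optimised.

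When features are inexact, the squared value error of TD(0) can exceed the best available by a factor proportional to the horizon [12, 10]. Amortila *et al.* [13] determine optimal factors for one-step data. Ollivier [14] argues that errors in value *differences* matter more, since they govern the bias of policy gradients. He proves that TD(0) minimises such an error if the chain is reversible. Section 6 gives a counterpart for all chains, with linear features.

Several of our ingredients are known. Regressing returns on feature differences is biased [15], and least-squares TD (LSTD) removes the bias with instrumental variables [16]. Lagged differences are classical instruments in econometrics [17], and averages of multi-step returns are studied by Daley *et al.* [18]. Dyadic recursions for stationary sums are standard in probability [19], and our weights are motivated by the good behaviour of fractional powers of dissipative operators [20]. Theorem 8 follows the pattern of Céa's lemma [21]. Theorem 9 uses the familiar device of two tasks that generate the same observations [22, Section 11.6; 13]. Our contribution is a combination of skips and instruments whose signal and noise are both governed by the information available to *any* schedule.

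## 3 Problem Definition

### 3.1 Background: MRPs

A fixed policy induces a Markov Reward Process (MRP) with a finite set of states $S$, transition matrix $T$, and discount factor $\gamma \in (1/2, 1)$. Given the past, the law of the pair $(r_t, s_{t+1})$ depends only on $s_t$, and rewards have finite variance. The value function is $V(s) = \mathbb{E}[\sum_{t \ge 0} \gamma^t r_t \mid s_0 = s]$, and the *horizon* is $H = 1/(1-\gamma)$. We take $\sigma^2$ to be a bound on the noise:
$$\operatorname{Var}(r_0 + \gamma V(s_1) \mid s_0 = s) \le \sigma^2 \quad \text{for all } s \in S.$$

We assume that $T$ is irreducible and aperiodic, with stationary distribution $\mu$, and that $s_0 \sim \mu$. For $f, g : S \to \mathbb{R}$, let $\langle f, g\rangle = \sum_s \mu(s) f(s) g(s)$ and $\|f\|^2 = \langle f, f \rangle$. Recall that $\|Tf\| \le \|f\|$. For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\mathrm{Fr}}$ the Frobenius norm.

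The agent approximates $V$ by $w \cdot \phi$, where the $k$ coordinates of $\phi : S \to \mathbb{R}^k$ are linearly independent. We measure errors in $w$ by $|u|_Q^2 = u^\top Q u$, for an arbitrary nonzero positive semidefinite matrix $Q$. Taking $Q = \mathbb{E}_\mu[\phi\phi^\top]$ gives the usual mean squared value error. Taking $Q = \phi(s)\phi(s)^\top$ gives the squared error at the single state $s$.

### 3.2 Frame-skipping

An agent with a budget of $N$ *skips* senses state at times $0 = t_0 < t_1 < \dots < t_N$. As in [1], when it skips from time $t$ to time $u$, it receives only the return
$$G_t^u = r_t + \gamma r_{t+1} + \dots + \gamma^{u-t-1} r_{u-1}.$$
We charge for sensing and not for elapsed time. The schedule is *state-independent* if the lengths $d_i = t_i - t_{i-1}$ are chosen, possibly at random, independently of the trajectory. A fixed frame-skip $d$ is a special case.

**Sensing complexity.** Fix $T$, $\gamma$, $\phi$, $\sigma > 0$, and $Q$. Consider all MRPs with these parameters in which $V = w \cdot \phi$ for some $w$. Let $N^\star(\epsilon)$ be the smallest budget with which some agent, using a state-independent schedule, returns $\hat w$ satisfying $|\hat w - w|_Q \le \epsilon$ with probability at least $2/3$ on each of them. This agent may be tailored to $T$, $\phi$, $\sigma$, and $Q$, and it sees the identities of the sensed states. Our own algorithm will use only $\gamma$, the sensed features, and the returns.

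**Notation.** For $t < u$ and $d \ge 1$, define
$$X_t^u(f) = f(s_t) - \gamma^{u-t} f(s_u), \qquad h(d) = \sum_{t=0}^{d-1} \gamma^{2t} = \frac{1-\gamma^{2d}}{1-\gamma^2}.$$
The difference $M_t^u = G_t^u - X_t^u(V)$ equals $\sum_{v=t}^{u-1} \gamma^{v-t}(r_v + \gamma V(s_{v+1}) - V(s_v))$, a sum of martingale differences. Hence, conditioned on the history up to $s_t$,
$$M_t^u \text{ has mean } 0 \text{ and variance at most } \sigma^2 h(u-t). \tag{1}$$

Let $m \ge 1$ be the least integer with $\gamma^{2^m} \le 1/2$. Put $L = m+1$, $\gamma_j = \gamma^{2^j}$, and $h_j = h(2^j)$. We shall use the elementary facts
$$\tfrac14 < \gamma_m \le \tfrac12, \qquad \tfrac{H}{2} \le 2^m \le 1.4H, \qquad h_{j+1} = (1+\gamma_j^2)h_j, \qquad \sum_{t<d}\gamma^t \le 2h(d).$$
In particular, $\log_2 H \le L \le \log_2 H + 2$.

## 4 Prediction with a Sensing Budget

### 4.1 Information in a skip

By (1), a skip of length $d$ measures $X_0^d(V)$ with noise of variance at most $\sigma^2 h(d)$. Accordingly we define the *information* about a direction $f$ at skip $d$, and the *energy* of $f$, by
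$$J_d(f) = \frac{\mathbb{E}[X_0^d(f)^2]}{h(d)}, \qquad \mathcal{E}(f) = \sum_{j=0}^{m} J_{2^j}(f).$$
Let $F_d$ and $F$ be the symmetric $k \times k$ matrices with $w^\top F_d w = J_d(w \cdot \phi)$ and $w^\top F w = \mathcal{E}(w \cdot \phi)$. Although the energy involves only $L$ skips, it dominates the information at all of them.

**Lemma 1.** *For all $f : S \to \mathbb{R}$ and $d \ge 1$,*

(a) $\frac{2}{h(d)}\langle f, (I - \gamma^d T^d) f\rangle = J_d(f) + (1-\gamma^2)\|f\|^2$;

(b) $(1-\gamma^2)\|f\|^2 \le 3 J_{2^m}(f)$;

(c) $J_d(f) \le 5\,\mathcal{E}(f)$.

*Proof.* By stationarity, $\mathbb{E}[X_0^d(f)^2] = (1+\gamma^{2d})\|f\|^2 - 2\gamma^d \langle f, T^d f\rangle$, which gives (a). Since $|\langle f, T^d f \rangle| \le \|f\|^2$, it also gives, for $f \ne 0$,
$$\frac{1-\gamma^d}{1+\gamma^d} \le \frac{J_d(f)}{(1-\gamma^2)\|f\|^2} \le \frac{1+\gamma^d}{1-\gamma^d}. \tag{2}$$
The left inequality at $d = 2^m$ gives (b). If $d \ge 2^{m+1}$, then $\gamma^d \le 1/4$, and (c) follows from the right inequality and (b).

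If $d < 2^{m+1}$, cut $[0, d]$ into consecutive intervals $[t_p, t_p + \ell_p]$ whose lengths are distinct powers of two. Then $X_0^d = \sum_p \gamma^{t_p} X_{t_p}^{t_p + \ell_p}$ and $h(d) = \sum_p \gamma^{2t_p} h(\ell_p)$. The triangle and Cauchy–Schwarz inequalities yield
$$\mathbb{E}[X_0^d(f)^2] \le \Big(\sum_p \gamma^{t_p} \sqrt{h(\ell_p) J_{\ell_p}(f)}\Big)^2 \le h(d) \sum_p J_{\ell_p}(f) \le h(d)\, \mathcal{E}(f). \qquad \square$$

By (2), $F_d$ and $F$ are positive definite. Replacing $(\phi, w, Q)$ by $(F^{-1/2}\phi,\ F^{1/2}w,\ F^{-1/2}QF^{-1/2})$ preserves all errors, so in proofs we may assume $F = I$.

### 4.2 A lower bound for every schedule

For $w \in \mathbb{R}^k$, let $P^w$ be the MRP with transition matrix $T$ and rewards
$$r_t = w \cdot (\phi(s_t) - \gamma\phi(s_{t+1})) + \sigma \xi_t,$$
where the $\xi_t$ are standard Gaussians, independent of each other and of the states. Its value function is $w \cdot \phi$, and its noise is exactly $\sigma^2$.

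**Theorem 2.** *Fix $T, \gamma, \phi, \sigma, Q$, and an agent that makes $N$ skips.*

(a) *If the schedule is state-independent, there is a $w$ such that on $P^w$, with probability at least $1/2$,*
$$|\hat w - w|_Q^2 \ge \frac{\sigma^2 \operatorname{tr}(QF^{-1})}{600N}.$$

(b) *If every skip has length $d$, the same holds with $F_d$ in place of $F$.*

(c) *Write $x = X_0^d(\phi)$. Suppose that for all $d$ and $s$, the quantity $\mathbb{E}[x^\top F^{-1}QF^{-1}x \mid s_0 = s]$ is at most $\chi$ times its average under $\mu$. Then the bound in* (a)*, divided by $\chi$, holds even if each skip is chosen using all earlier observations.*

*Proof.* (a) Assume $F = I$ and draw $w$ from the prior $\mathcal{N}(0, (\sigma^2/N) I)$. Put $x_i = X_{t_{i-1}}^{t_i}(\phi)$. The $i$-th return is $w \cdot x_i$ plus independent $\mathcal{N}(0, \sigma^2 h(d_i))$ noise, and the transition probabilities do not depend on $w$. So the posterior of $w$ is Gaussian, with precision matrix
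$$\Lambda = \frac{1}{\sigma^2}\Big(N I + \sum_{i=1}^N \frac{x_i x_i^\top}{h(d_i)}\Big).$$
By stationarity and Lemma 1(c), $\mathbb{E}\operatorname{tr}(Q\Lambda) \le 6N\operatorname{tr}(Q)/\sigma^2$. The Cauchy–Schwarz inequality gives $(\operatorname{tr} Q)^2 \le \operatorname{tr}(Q\Lambda)\operatorname{tr}(Q\Lambda^{-1})$. Hence, by Markov's inequality, with probability at least $3/4$,
$$v := \operatorname{tr}(Q\Lambda^{-1}) \ge \frac{\sigma^2 \operatorname{tr} Q}{24N}.$$

Condition on the data and the agent's randomness. Then $Z = |\hat w - w|_Q^2$ has the form $\sum_i \lambda_i (g_i + u_i)^2$, where the $g_i$ are independent standard Gaussians, the $u_i$ are constants, $\lambda_i \ge 0$, and $\sum_i \lambda_i = v$. For $\theta > 0$, Gaussian integration gives
$$\mathbb{E} e^{-\theta Z} \le \prod_i (1 + 2\theta\lambda_i)^{-1/2} \le (2\theta v)^{-1/2}.$$
With $\theta = 25/(2v)$ we obtain $\Pr(Z \le v/25) \le \sqrt{e}/5 < 1/3$. The claimed inequality therefore holds with probability at least $\frac34 \cdot \frac23 = \frac12$ under the prior, and so for some $w$.

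(b) Normalise $F_d = I$ instead, and repeat the argument.

(c) The rule that chooses the skips contributes a factor to the likelihood that does not involve $w$, so the posterior has the same form. Given the past, the mean of $x_i^\top Q x_i / h(d_i)$ is at most $5\chi \operatorname{tr} Q$. As $\chi \ge 1$, we get $\mathbb{E}\operatorname{tr}(Q\Lambda) \le 6\chi N \operatorname{tr}(Q)/\sigma^2$. The rest is unchanged. $\square$

On $P^w$, the bound could be approached by regressing returns on the vectors $x_i$. In a general MRP that regression is inconsistent, because $M_t^u$ is correlated with $s_u$. TD methods avoid the bias by multiplying each error by the instrument $\phi(s_t)$. However, the second moment of this instrument in direction $f$ is $\|f\|^2$, which can be of order $H\,\mathcal{E}(f)$. We need instruments that are known before the skip begins and yet have size comparable to the energy.

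### 4.3 Doubling the frame-skip

**Doubling LSTD.** Divide time into cycles of $2^L$ steps. Counting from the start of a cycle, sense at times $0, 1, 2, 4, \dots, 2^{L}$. The last of these begins the next cycle, so each cycle uses $L+1$ skips. For $0 \le j \le m$, put
$$x_j = \phi(s_{2^j}) - \gamma_j \phi(s_{2^{j+1}}), \qquad y_j = G_{2^j}^{2^{j+1}},$$
and take as instruments
$$z_j = \frac{2(j+1)\gamma_j}{h_{j+1}}\big(\gamma_j \phi(s_{2^j}) - \phi(s_0)\big) \ \text{ for } j < m, \qquad z_m = \frac{2L}{h_m}\,\phi(s_{2^m}).$$
Let $\hat A$ and $\hat b$ be the averages over $n$ cycles of $\sum_j z_j x_j^\top$ and $\sum_j z_j y_j$. Return $\hat w = \hat A^{-1}\hat b$, or $0$ if $\hat A$ is singular.

Thus, for $j < m$, the instrument for a skip is the change in the features over the equally long stretch that precedes it. On its own, such an instrument can be correlated with $x_j$ positively, negatively, or not at all. The next lemma shows that the correlations always telescope to a positive sum.

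For $f, g : S \to \mathbb{R}$, write $x_j(f)$ and $z_j(g)$ for the expressions above with $f$ or $g$ in place of $\phi$. Define
$$a(g, f) = \sum_{j=0}^m \mathbb{E}[z_j(g)\, x_j(f)].$$

**Lemma 3.** *For all $f, g : S \to \mathbb{R}$,*

(a) $a(g, f) = \sum_{j=0}^m \frac{2}{h_j}\langle g, (I - \gamma_j T^{2^j}) f\rangle$, *and hence* $a(f,f) \ge \mathcal{E}(f)$;

(b) $\sum_{j=0}^m h_j\, \mathbb{E}[z_j(g)^2] \le 16L^2\, \mathcal{E}(g)$;

(c) $|a(g,f)| \le 4L\sqrt{\mathcal{E}(g)\,\mathcal{E}(f)}$.

*Proof.* (a) Let $u_j = \langle g, (I - \gamma_j T^{2^j})f\rangle / h_j$. By stationarity,
$$\mathbb{E}[g(s_0) X_0^{2^j}(f)] = \mathbb{E}[g(s_{2^j})\, x_j(f)] = h_j u_j.$$
Multiplying the identity $X_0^{2^{j+1}}(f) = X_0^{2^j}(f) + \gamma_j x_j(f)$ by $g(s_0)$ and taking expectations gives $\gamma_j \mathbb{E}[g(s_0) x_j(f)] = h_{j+1}u_{j+1} - h_j u_j$. Therefore
$$\gamma_j\, \mathbb{E}\big[(\gamma_j g(s_{2^j}) - g(s_0))\, x_j(f)\big] = (1+\gamma_j^2) h_j u_j - h_{j+1}u_{j+1} = h_{j+1}(u_j - u_{j+1}).$$
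Summing by parts,
$$a(g,f) = \sum_{j<m} 2(j+1)(u_j - u_{j+1}) + 2(m+1)u_m = 2\sum_{j=0}^m u_j.$$
The inequality $a(f,f) \ge \mathcal{E}(f)$ now follows from Lemma 1(a).

(b) For $j < m$,
$$h_j \mathbb{E}[z_j(g)^2] = (j+1)^2 \Big(\frac{2\gamma_j}{1+\gamma_j^2}\Big)^2 J_{2^j}(g) \le L^2 J_{2^j}(g).$$
For $j = m$, Lemma 1(b) and $\gamma_m \le 1/2$ give
$$h_m \mathbb{E}[z_m(g)^2] = \frac{4L^2 (1-\gamma^2)\|g\|^2}{1-\gamma_m^2} \le 16L^2 J_{2^m}(g).$$

(c) Apply the Cauchy–Schwarz inequality, using (b) and $\sum_j \mathbb{E}[x_j(f)^2]/h_j = \mathcal{E}(f)$. $\square$

By part (a), the expected equation of Doubling LSTD is that of an average of the $1, 2, 4, \dots$-step TD updates, with weights roughly proportional to $1, \frac12, \frac14, \dots$. By part (b), the lagged instruments implement this average with little noise.

### 4.4 Analysis of Doubling LSTD

Two quantities determine how long the algorithm takes to reach its asymptotic rate. Both depend only on $T$, $\gamma$, and $\phi$. The first is the mixing time in cycles: let $\tau \ge 1$ be the least integer such that $\|T^{\tau 2^L} f\| \le \|f\|/2$ whenever $\langle f, 1 \rangle = 0$. The second is a fourth moment, $\kappa = \mathbb{E}[U^2]$, where
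$$U = \sum_{j=0}^m \Big(\frac{h_j\, z_j^\top F^{-1} z_j}{16L^2} + \frac{x_j^\top F^{-1} x_j}{h_j}\Big).$$
Lemma 3(b) shows that $k \le \mathbb{E}U \le 2k$, so $\kappa = O(k^2)$ if $U$ is not heavy-tailed.

The next bound does not assume that $V$ is representable. Let $w^\star$ minimise $\mathcal{E}(V - w \cdot \phi)$, and let $\mathcal{E}^\star$ be the minimum.

**Lemma 4.** *Let $\delta \in (0,1)$ and $n \ge 400\, k\tau\kappa L^2/\delta$. For each $Q$, with probability at least $1 - \delta$, the output of Doubling LSTD after $n$ cycles satisfies*
$$|\hat w - w^\star|_Q^2 \le \frac{1280\, L^2}{\delta}\Big(\frac{\sigma^2 \operatorname{tr}(QF^{-1})}{n} + \lambda_{\max}(QF^{-1})\, \mathcal{E}^\star\Big).$$

*Proof.* The function $\hat w \cdot \phi$ is unchanged by an invertible linear change of features, so assume $F = I$. Let $A = \mathbb{E}\hat A$. By Lemma 3(a), $u^\top A u \ge |u|^2$ for all $u$, so $\|A^{-1}\| \le 1$. Put $e = V - w^\star \cdot \phi$ and $M_j = y_j - x_j(V)$. Let $\eta$, $\zeta$, $\hat Z$, and $\hat E$ be the averages over cycles of, respectively,
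$$\sum_j z_j M_j, \qquad \sum_j z_j x_j(e), \qquad \sum_j h_j z_j z_j^\top, \qquad \sum_j \frac{x_j(e)^2}{h_j}.$$
Then $\hat b - \hat A w^\star = \eta + \zeta$. For a unit vector $u$, the Cauchy–Schwarz inequality gives $(u \cdot \zeta)^2 \le (u^\top \hat Z u)\hat E$. Hence $|\zeta|^2 \le \|\hat Z\| \hat E$. Also $\mathbb{E}\hat E = \mathcal{E}^\star$, and $\|\mathbb{E}\hat Z\| \le 16L^2$ by Lemma 3(b).

*Noise.* Each instrument is known when its skip begins, and the skips do not overlap. By (1), the terms of $\eta$ are martingale differences, and so
$$\mathbb{E}[\eta\eta^\top] \preceq \frac{\sigma^2}{n}\mathbb{E}\hat Z \preceq \frac{16L^2\sigma^2}{n} I.$$

*Matrices.* Let $W_c$ be a fixed real function of the states sensed in cycle $c$. The end of cycle $c$ and the start of cycle $c+l$ are $(l-1)2^L$ steps apart. Conditioning on these two states shows that $|\operatorname{Cov}(W_c, W_{c+l})| \le 2^{-\lfloor (l-1)/\tau\rfloor}\operatorname{Var}(W_c)$ for $l \ge 1$. These coefficients sum to $2\tau$. So the average of $W_c$ over $n$ cycles has variance at most $5\tau\mathbb{E}[W_c^2]/n$.

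We apply this bound entry by entry. Since $\|\sum_j z_j x_j^\top\|_{\mathrm{Fr}} \le \sum_j |z_j||x_j| \le 2LU$ and $\|\sum_j h_j z_j z_j^\top\|_{\mathrm{Fr}} \le 16L^2U$, we get
$$\mathbb{E}\|\hat A - A\|_{\mathrm{Fr}}^2 \le \frac{20\tau\kappa L^2}{n}, \qquad \mathbb{E}\|\hat Z - \mathbb{E}\hat Z\|_{\mathrm{Fr}}^2 \le \frac{5\tau\kappa\,(16L^2)^2}{n}.$$

*Conclusion.* Put $\rho = 80L^2\sigma^2/(n\delta)$. By Markov's inequality, each of the following five statements fails with probability at most $\delta/5$:
$$\|\hat A - A\| \le \frac{1}{2\sqrt{k}}, \qquad \|\hat Z\| \le 32L^2, \qquad \hat E \le \frac{5\mathcal{E}^\star}{\delta}, \qquad |\eta|^2 \le \rho k, \qquad |A^{-1}\eta|_Q^2 \le \rho \operatorname{tr} Q.$$
When all hold, $\hat A$ is invertible and $\|\hat A^{-1}\| \le 2$. Moreover,
$$\hat w - w^\star = A^{-1}\eta + \hat A^{-1}(A - \hat A)A^{-1}\eta + \hat A^{-1}\zeta.$$
The second term has Euclidean norm at most $\sqrt{\rho}$, and $\|Q\| \le \operatorname{tr} Q$. Therefore
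$$|\hat w - w^\star|_Q \le 2\sqrt{\rho \operatorname{tr} Q} + 2\sqrt{160L^2\|Q\|\,\mathcal{E}^\star/\delta}.$$
Squaring gives the claim. $\square$

The same trace appears in Theorem 2 and Lemma 4. Together they give our main result.

**Theorem 5.** *For every ergodic $T$, and all $\gamma \in (1/2,1)$, $\phi$, $\sigma$, $Q$, and $\epsilon > 0$,*
$$\frac{\sigma^2\operatorname{tr}(QF^{-1})}{600\,\epsilon^2} \ \le\ N^\star(\epsilon) \ \le\ C L^3\Big(\frac{\sigma^2\operatorname{tr}(QF^{-1})}{\epsilon^2} + k\tau\kappa\Big),$$
*where $C$ is an absolute constant. The upper bound is attained by Doubling LSTD.*

*Proof.* With a budget below the left-hand side, Theorem 2(a) gives an MRP on which the error exceeds $\epsilon$ with probability at least $1/2$. For the upper bound, apply Lemma 4 with $\mathcal{E}^\star = 0$ and $\delta = 1/3$, and recall that $n$ cycles use $(L+1)n$ skips. $\square$

The term $k\tau\kappa$ does not depend on $\epsilon$. Hence, for small $\epsilon$, an agent that knows the transition matrix and designs its schedule and estimator accordingly saves at most a factor of $O(\log^3 H)$ over Doubling LSTD. Since the algorithm does not use $Q$, this holds for every error criterion.

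## 5 Tabular Prediction

In this section, we take the features to be an orthonormal basis of all functions on $S$, and $Q = I$. The error is then $\|\hat w \cdot \phi - V\|^2$, and the sensing complexity is governed by $\operatorname{tr}(F^{-1})$.

### 5.1 Sensing complexity and return probabilities

Define
$$K = \operatorname{tr}\big((I - \gamma T)^{-1}\big) = \sum_{s \in S}\sum_{t \ge 0}\gamma^t\, T^t(s,s).$$
Thus $K$ adds up the expected discounted number of visits that each state pays to itself. As $\gamma \to 1$, $K - H$ tends to Kemeny's constant [23].

**Theorem 6.** *For every ergodic $T$,*
$$\frac{K}{4L} \le \operatorname{tr}(F^{-1}) \le 21LK.$$
*Hence, for small $\epsilon$, $N^\star(\epsilon)$ equals $\sigma^2 K/\epsilon^2$ up to factors polynomial in $\log H$.*

*Proof.* We identify operators with their matrices in the orthonormal basis. By Lemma 3(a), the matrix $A = \mathbb{E}\hat A$ factors as $A = D(I - \gamma T)$, where
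$$D = \sum_{j=0}^m \frac{2}{h_j}\sum_{t < 2^j}\gamma^t T^t, \qquad \|D\| \le 4L.$$
The same lemma shows that $\tilde A = F^{-1/2}AF^{-1/2}$ has $\|\tilde A^{-1}\| \le 1$. Hence
$$K = \operatorname{tr}(A^{-1}D) = \operatorname{tr}(F^{-1/2}\tilde A^{-1}F^{-1/2}D) \le \|D\|\,\|F^{-1/2}\|_{\mathrm{Fr}}^2 \le 4L\operatorname{tr}(F^{-1}).$$

For the other direction, let $\nu(x)$ be the number of eigenvalues of $F$ that are at most $x$. We claim that $\nu(x) \le 16xK$. For $x > 1/8$ this holds because $|S| \le K$. For $0 < x \le 1/8$, put $\beta = 1 - 8x$ and
$$W = (1-\beta)\sum_{d \ge 0}(\beta\gamma T)^d = (1-\beta)(I - \beta\gamma T)^{-1}.$$
The matrices $T^d$ have nonnegative traces, so $\operatorname{tr} W \le 8xK$. Writing $f = (I - \beta\gamma T)g$ shows that $\langle f, Wf\rangle \ge 0$ for all $f$. Lemma 1 gives $\langle f, (I - \gamma^dT^d)f\rangle \le 4d\,\mathcal{E}(f)$. Averaging this inequality with weights $(1-\beta)\beta^d$ yields
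$$\langle f, (I - W)f\rangle \le \frac{\mathcal{E}(f)}{2x}.$$
So each unit eigenvector of $F$ with eigenvalue at most $x$ has $\langle f, Wf\rangle \ge 1/2$. Computing the trace of $W$ in an eigenbasis of $F$ gives $\nu(x)/2 \le 8xK$, as claimed.

By Lemma 1(b), all eigenvalues of $F$ are at least $1/(3H)$. Therefore
$$\operatorname{tr}(F^{-1}) = \int_{1/(3H)}^{\infty}\frac{\nu(x)}{x^2}\,dx \le 16K\ln(3H) + |S| \le 21LK. \qquad \square$$

Suppose that the permutations of $S$ that preserve $T$ act transitively, as for a random walk on a torus. Then $\chi = 1$ in Theorem 2(c), by symmetry. On such tasks, even choosing each skip on-line from experience saves at most a factor of $O(\log^3 H)$ for small $\epsilon$.

### 5.2 Cost of a fixed frame-skip

One might hope that a well-tuned constant $d$ does as well as our schedule. It fails to do so even when successive states are independent.

**Proposition 7.** *Let $|S| = \lceil H\rceil + 1$, and let every row of $T$ be uniform. Then $\operatorname{tr}(F^{-1}) \le 5H$, whereas $\operatorname{tr}(F_d^{-1}) \ge H^{3/2}$ for every $d \ge 1$, and $\operatorname{tr}(F_1^{-1}) \ge H^2$.*

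*Proof.* The eigenvalue of $F_d$ is $(1-\gamma^d)^2/h(d)$ on constants, and $(1+\gamma^{2d})/h(d)$ on the $\lceil H \rceil$-dimensional space of functions with mean zero. The case $d = 1$ gives the last claim. It also shows that $F$ has eigenvalue at least $1$ on functions with mean zero. On constants its eigenvalue is at least $1/(3H)$, so $\operatorname{tr}(F^{-1}) \le \lceil H\rceil + 3H \le 5H$.

Put $y = (1-\gamma^d)H$, so that $h(d) = y(1+\gamma^d)/(1+\gamma)$. Then
$$\operatorname{tr}(F_d^{-1}) \ge \frac{Hy}{2} + \frac{H^2}{2y} \ge H^{3/2}. \qquad \square$$

On this task, for small $\epsilon$ and in units of $\sigma^2/\epsilon^2$, Doubling LSTD uses $O(H\log^3 H)$ skips. By Theorem 2(b), an agent that senses every frame needs $\Omega(H^2)$, and an agent with the best fixed frame-skip needs $\Omega(H^{3/2})$. These lower bounds hold for all estimators, so no choice of $\lambda$ or learning rate can close the gap.

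## 6 Prediction with Inexact Features

We now turn to the error that remains with unlimited data. The energy is a useful measure of this error for the following reason. If $f$ is used in place of $V$, the $d$-step TD error changes by $X_0^d(V-f)$. By Lemma 1, the mean square of this change is at most $5d\,\mathcal{E}(V-f)$, for every $d$ at once. These TD errors are what an actor-critic method uses to estimate advantages.

For reversible chains, the energy is within a logarithmic factor of the quantity that TD(0) minimises in Ollivier's theorem [14]:
$$\tfrac12\langle f, (I-\gamma T)f\rangle \le \mathcal{E}(f) \le 4L\langle f, (I-\gamma T)f\rangle.$$
The left inequality holds for every chain, by Lemma 1. The right one follows from Lemma 1(a), because each eigenvalue $z \in [-1,1]$ of $T$ satisfies $1 - (\gamma z)^d \le 2h(d)(1 - \gamma z)$.

If an algorithm converges to $w_\infty$, we call $\mathcal{E}(V - w_\infty \cdot \phi)/\mathcal{E}^\star$ its *approximation factor*.

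**Theorem 8.** *On every ergodic MRP, Doubling LSTD converges almost surely to a vector $w_\infty$ with*
$$\mathcal{E}(V - w_\infty\cdot\phi) \le (1 + 16L^2)\,\mathcal{E}^\star.$$

*Proof.* Since $T$ is ergodic, the cycles form a stationary ergodic sequence. So $\hat A$ and $\hat b$ converge to their means, and the first mean is invertible by Lemma 3(a). By (1), the limit satisfies $a(g, V - w_\infty\cdot\phi) = 0$ for every $g$ in the span of the features.

Take $g = (w_\infty - w^\star)\cdot\phi$ and $e = V - w^\star\cdot\phi$. By Lemma 3,
$$\mathcal{E}(g) \le a(g,g) = a(g,e) \le 4L\sqrt{\mathcal{E}(g)\,\mathcal{E}^\star},$$
so $\mathcal{E}(g) \le 16L^2\mathcal{E}^\star$. Finally, $e$ is orthogonal to $g$ in the inner product of $\mathcal{E}$, so $\mathcal{E}(e - g) = \mathcal{E}^\star + \mathcal{E}(g)$. $\square$

No algorithm that observes only features and rewards can improve the order of this factor, even if it senses every frame. Nor can the energy be replaced by its one-step term $J_1$. Proofs of the next two results are in Appendices A and B.

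**Theorem 9.** *There is an absolute constant $c > 0$ such that for $H \ge 8$, there exist two ergodic MRPs, each with one feature, with the following properties. Their streams $(\phi(s_t), r_t)_{t \ge 0}$ have the same law. The first has $V = 0$, and the second has*
$$\mathcal{E}(V) \ge cL^2 \min_w \mathcal{E}(V - w\phi) > 0.$$
*There is also such a pair in which the second has $J_1(V) \ge cH\min_w J_1(V - w\phi) > 0$.*

Indeed, to have a finite factor on the first MRP, an algorithm must converge to $w = 0$. It then does the same on the second, where its factor is at least $cL^2$.

**Proposition 10.** *For every $d \ge 1$ and $\lambda \in [0,1]$, there is an ergodic MRP with one feature on which the fixed point of TD$_d(\lambda)$ has approximation factor at least $\sqrt{H}/10$.*

These statements concern the energy. For the plain mean squared value error, $\lambda = 1$ already gives the best approximation [12, 1].

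## 7 Conclusion

We have determined, up to a factor of $O(\log^3 H)$, how many frames must be sensed to evaluate a policy accurately on a given task. One schedule and one linear estimator achieve this number on every task, while any fixed frame-skip can be polynomially worse. The same estimator has an optimal approximation factor in a norm that controls TD errors at all time scales.

Our results have limits. We do not know the right power of $\log H$ in Theorem 5, and we have not optimised the constants or the start-up term $k\tau\kappa$. Nor have we tested the algorithm empirically. Against state-dependent schedules, we prove optimality only up to the factor $\chi$. Finally, we charge only for sensing and treat only prediction. Natural next steps are to budget elapsed time as well, and to examine whether mixing frame-skips helps in control.

## References

[1] S. Kalyanakrishnan, S. Aravindan, V. Bagdawat, V. Bhatt, H. Goka, A. Gupta, K. Krishna, and V. Piratla. An analysis of frame-skipping in reinforcement learning. arXiv:2102.03718, 2021.

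[2] V. Mnih et al. Human-level control through deep reinforcement learning. *Nature*, 518, 2015.

[3] A. Braylan, M. Hollenbeck, E. Meyerson, and R. Miikkulainen. Frame skip is a powerful parameter for learning to play Atari. *AAAI Workshops*, 2015.

[4] E. Hansen, A. Barto, and S. Zilberstein. Reinforcement learning for mixed open-loop and closed-loop control. *NIPS 9*, 1997.

[5] S. Sharma, A. Lakshminarayanan, and B. Ravindran. Learning to repeat: Fine grained action repetition for deep reinforcement learning. *ICLR*, 2017.

[6] A. M. Metelli, F. Mazzolini, L. Bisi, L. Sabbioni, and M. Restelli. Control frequency adaptation via action persistence in batch reinforcement learning. *ICML*, 2020.

[7] Z. Zhang, J. Kirschner, J. Zhang, F. Zanini, A. Ayoub, M. Dehghan, and D. Schuurmans. Managing temporal resolution in continuous value estimation: A fundamental trade-off. *NeurIPS*, 2023.

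[8] K. Khamaru, A. Pananjady, F. Ruan, M. J. Wainwright, and M. I. Jordan. Is temporal difference learning optimal? An instance-dependent analysis. arXiv:2003.07337, 2020.

[9] T. Li, G. Lan, and A. Pananjady. Accelerated and instance-optimal policy evaluation with linear function approximation. arXiv:2112.13109, 2021.

[10] W. Mou, A. Pananjady, and M. J. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299, 2020.

[11] Y. Duan and M. J. Wainwright. Policy evaluation from a single path: Multi-step methods, mixing and mis-specification. arXiv:2211.03899, 2022.

[12] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42, 1997.

[13] P. Amortila, N. Jiang, and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. *ICML*, 2023.

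[14] Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.

[15] L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

[16] S. J. Bradtke and A. G. Barto. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 22, 1996.

[17] T. W. Anderson and C. Hsiao. Estimation of dynamic models with error components. *Journal of the American Statistical Association*, 76, 1981.

[18] B. Daley, M. White, and M. C. Machado. Averaging $n$-step returns reduces variance in reinforcement learning. *ICML*, 2024.

[19] M. Peligrad and S. Utev. A new maximal inequality and invariance principle for stationary sequences. *Annals of Probability*, 33, 2005.

[20] T. Kato. Fractional powers of dissipative operators. *Journal of the Mathematical Society of Japan*, 13, 1961.

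[21] J. Céa. Approximation variationnelle des problèmes aux limites. *Annales de l'Institut Fourier*, 14, 1964.

[22] R. S. Sutton and A. G. Barto. *Reinforcement Learning: An Introduction*. MIT Press, second edition, 2018.

[23] J. G. Kemeny and J. L. Snell. *Finite Markov Chains*. Van Nostrand, 1960.

## A Proof of Theorem 9

**Construction.** Let $\ell = 2^m$. Since $H \ge 8$, we have $m \ge 2$. Both MRPs alternate between an idle state and *excursions*. From the idle state an excursion starts with probability $1/2$. It passes through positions $t = -\ell, \dots, \ell - 1$ in order, and then returns to the idle state. Each position has stationary probability $p = 1/(2\ell+2)$.

Fix $q : \mathbb{Z} \to \mathbb{R}$ with $q(t) = 0$ for $|t| \ge \ell$. Put $q_-(t) = q(t)\mathbf{1}\{t < 0\}$, and $u_t = q_-(t) - \gamma q_-(t+1)$ for $-\ell \le t < 0$. Take $B > \sum_t |u_t|$. Independently for each excursion, a sign $Y \in \{\pm1\}$ and the rewards $r_{-\ell}, \dots, r_{-1} \in \{\pm B\}$ at the negative positions have joint probability
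$$2^{-\ell-1}\Big(1 + \frac{Y}{B^2}\sum_{t<0} u_t r_t\Big).$$
All other rewards are $0$. The feature equals $Yq(t)$ at positions $t \ge 0$, and $0$ elsewhere.

In the first MRP, the state consists of the position, together with the excursion's earlier rewards if $t < 0$, or with $Y$ if $t \ge 0$. In the second, the state also includes $Y$ when $t < 0$. In both, transitions follow the conditional laws of the distribution above. Both are finite and ergodic, and their streams of features and rewards have the same law.

**Values.** Marginally, the nonzero rewards are independent and symmetric. So $V = 0$ in the first MRP. In the second, $V = 0$ at the idle state and at positions $t \ge 0$. For $t \le t' < 0$, the mean of $r_{t'}$ given the state at position $t$ is
$$\frac{Yu_{t'}}{1 + YB^{-2}\sum_{i<t}u_i r_i}.$$
Since $\sum_{t'=t}^{-1}\gamma^{t'-t}u_{t'} = q(t)$, the function $V$ tends uniformly to $f = Yq_-(t)$ as $B \to \infty$. Note that $f + \phi = Yq(t)$, and that $J_d(g) \le 4\max_s g(s)^2$ for all $g$ and $d$. It therefore suffices to compare $f$ with $f + \phi$, and then take $B$ large. For the choices of $q$ below, $V$ is nonzero at position $-1$, where $\phi$ vanishes, so the minima in the theorem are positive.

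Different excursions have independent symmetric signs. Hence, for $b = q$ or $b = q_-$, and for every $B$,
$$J_d(Yb) = \frac{p}{h(d)}\sum_{t \in \mathbb{Z}}\big(b(t) - \gamma^d b(t+d)\big)^2. \tag{3}$$

**Energy.** Take $q(t) = \max\{0, \ln(\ell/(1+|t|))\}$. Then $\sum_t q(t)^2 \le 2\int_0^\ell \ln^2(\ell/x)\,dx = 4\ell$. Also
$$|q(t) - q(t+d)| \le \ln\Big(1 + \frac{d}{1+\min\{|t|,|t+d|\}}\Big),$$
and so
$$\sum_t (q(t) - q(t+d))^2 \le 4\int_0^\infty \ln^2(1 + d/x)\,dx = \frac{4\pi^2 d}{3} \le 14d.$$
For $d \le \ell$, the sum in (3) with $b = q$ is therefore at most $28d + 8\ell(d/H)^2 \le 44d$. For such $d$ we have $h(d) \ge d\gamma_m^2 \ge d/16$. Thus $\mathcal{E}(f + \phi) \le 704\,pL$.

Now take $b = q_-$ and $d = 2^j$ with $j < m$. Each of the $d$ terms of (3) with $-d \le t < 0$ is at least $\ln^2(\ell/(2d)) = (m-j-1)^2\ln^2 2$. Since $h(d) \le d$,
$$\mathcal{E}(f) \ge p\,(\ln 2)^2\sum_{i=0}^{m-1} i^2 \ge \frac{(\ln 2)^2}{27}\,pL^3.$$
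The ratio of the two energies is at least a constant times $L^2$.

**One-step error.** Take instead $q(t) = \max\{0, 1 - |t|/\ell\}$. By (3), $J_1(f) \ge p\,q(-1)^2 \ge p/2$, while
$$J_1(f+\phi) \le 2p\Big(\frac{2}{\ell} + \frac{2\ell}{H^2}\Big) \le \frac{14p}{H}. \qquad \square$$

## B Proof of Proposition 10

Put $g = \gamma^d$ and $\psi(z) = (1-gz)/(1-\lambda gz)$. With one feature, the fixed point $w$ of TD$_d(\lambda)$ is defined by $\langle\phi, \psi(T^d)(V - w\phi)\rangle = 0$ [12, 1]. Any function $V$ is the value function for the rewards $(I - \gamma T)V$, so we may choose it freely.

In both examples below, $\phi$ and $V$ have equal energies and are orthogonal in the inner product of $\mathcal{E}$. The approximation factor is then $1 + w^2$, where
$$w = \frac{\langle\phi, \psi(T^d)V\rangle}{\langle\phi, \psi(T^d)\phi\rangle}.$$
Let $\alpha = \psi(1) \in (0,1]$ and $\beta = \psi(-1) \ge 1$.

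**Independent states.** Let $S = \{\pm1\}$, let the rows of $T$ be uniform, and let $y(s) = s$. The functions $1$ and $y$ are orthogonal in both inner products. They are eigenfunctions of $\psi(T^d)$ with eigenvalues $\alpha$ and $1$. We have $\mathcal{E}(y) \ge J_1(y) \ge 1$, and
$$\mathcal{E}(1) = (1-\gamma^2)\sum_{j=0}^m\frac{1-\gamma_j}{1+\gamma_j} \le \frac{2}{H}\cdot\frac{2^{m+1}}{H} \le \frac{6}{H}.$$
Put $f_1 = 1/\sqrt{\mathcal{E}(1)}$, $f_0 = y/\sqrt{\mathcal{E}(y)}$, and $v_i = \langle f_i, \psi(T^d)f_i\rangle$. Then $v_1 \ge \alpha H/6$ and $0 < v_0 \le 1$. Choose
$$\phi = \sqrt{v_0}\,f_1 + \sqrt{v_1}\,f_0, \qquad V = \sqrt{v_1}\,f_1 - \sqrt{v_0}\,f_0.$$
This gives $w = (v_1 - v_0)/(2\sqrt{v_0v_1})$, and so
$$1 + w^2 = \frac{(v_0+v_1)^2}{4v_0v_1} \ge \frac{v_1}{4v_0} \ge \frac{\alpha H}{24}.$$

**A cycle.** Let $S = \mathbb{Z}_n$. The chain stays in place with a small probability and otherwise advances by one. Take $\phi(s) = \cos\theta s$ and $V(s) = \sin\theta s$, where $\theta$ is a multiple of $2\pi/n$ but not of $\pi$. On the plane spanned by these two functions, the symmetric part of every power of $T$ is a scalar. So they are orthogonal and have equal energies.

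If $z$ is the eigenvalue of $T^d$ on $e^{i\theta s}$, then $w = \operatorname{Im}\psi(z)/\operatorname{Re}\psi(z)$. By choosing $n$, $\theta$, and the holding probability, we can bring $z$ arbitrarily close to any point of the unit circle. The map $\psi$ sends that circle onto the circle with diameter $[\alpha, \beta]$, on which the maximum of $1 + (\operatorname{Im}\psi/\operatorname{Re}\psi)^2$ is $(\alpha+\beta)^2/(4\alpha\beta) > 1/(4\alpha)$. Hence some cycle has $1 + w^2 \ge 1/(4\alpha)$.

The product of the two factors is at least $H/96$, so one of them is at least $\sqrt{H}/10$. $\square$
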